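# The exact tricritical point of congestion on homogeneous networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when traffic control makes the onset of congestion discontinuous in the queueing model of De Martino, Dall'Asta, Bianconi and Marsili, with no mean-field approximation. The network starts empty and is any infinite, connected, unimodular vertex-transitive graph of finite degree, such as a lattice or a regular tree. The refusal probability is any nondecreasing function of the queue length that eventually equals a constant smaller than one. We prove that the transition is discontinuous, and accompanied by hysteresis, if and only if an explicit product built from the acceptance probabilities exceeds $2-\mu$, where $\mu\in(0,1)$ is the absorption probability. The critical strength of control is therefore the same on all these graphs, including the one-dimensional chain.

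---

An overloaded communication network may degrade gradually, or it may collapse at once and remain jammed after the load is reduced. The collapses of the early Internet led to protocols that slow down or refuse traffic when queues become long [1,2]. Such protocols also couple the routers, since a packet that one node cannot take must wait at another. It is therefore natural to ask how much control a network can bear before its failures become abrupt.

In statistical physics this is a question about the order of the transition from free flow to congestion [3]. Echenique et al. [4] observed in simulations that traffic-aware routing can change this order. De Martino, Dall'Asta, Bianconi and Marsili [5,6] reproduced the effect in a minimal model of queues with random refusals. They analyzed it by treating the queues as independent, mostly in the limit of a large refusal threshold. The dependence of the critical load on the graph was studied further in [7]. Bistability has been analyzed mathematically in mean-field limits of other stochastic networks [8,9], and sensitivity to initial conditions has been proved for interfering queues on grids [10]. None of these works locates the change of order in a network of fixed degree, where neighboring queues are correlated.

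In this Letter we locate it exactly for infinite homogeneous networks. Near saturation, a single number $R$ measures how much spare capacity a node returns to its neighbors for each unit it receives. We show that the transition is discontinuous precisely when $R>1$. The closest mathematical antecedent is the breakdown of reflected Brownian motions whose feedback through local times exceeds one, noticed by Harrison and Reiman [11] and studied by Baker, Hambly and Jettkant [12]. We borrow the mass-balance idea of [12], but we work with the queues themselves, which continue to evolve where that diffusion breaks down.

Let $G$ be an infinite connected vertex-transitive graph of finite degree $d$, with a root $o$. We assume that $G$ is unimodular, so that the mass-transport principle holds: in an invariant random transport, the expected mass leaving $o$ equals the expected mass entering it. Every Cayley graph has this property [13].

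Node $i$ holds $n_i$ packets and creates new ones at rate $p$. If $n_i>0$, it offers a packet at rate one to a uniformly chosen neighbor $j$. With probability $\eta(n_j)$ the offer is refused and the packet stays at $i$. Otherwise the packet leaves $i$, and is absorbed with probability $\mu\in(0,1)$ or joins $j$ with probability $\lambda=1-\mu$. The function $\eta$ is nondecreasing and eventually equal to a constant $\bar\eta<1$. We write $n^*$ for the least $n\ge1$ with $\eta(n)=\bar\eta$.

Starting from the empty network, the order parameter is

$$\rho(p)=\lim_{t\to\infty}\frac{\mathbb E\,n_o(t)}{pt}.\tag{1}$$

For finite $d$-regular graphs converging locally to $G$, such as tori or random regular graphs, this is the fraction of undelivered packets when the size is sent to infinity before the time. We call the network *free* if $n_o(t)$ is tight as $t\to\infty$. Define

$$a(n)=\frac{1-\eta(n)}{1-\bar\eta},\qquad b(n)=\mu+\lambda a(n),\qquad \Pi=\prod_{n=0}^{n^*-1}b(n),\qquad p_0=\mu(1-\bar\eta).\tag{2}$$

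**Theorem.** *Under the above assumptions, the limit (1) exists. There is $p_c\in[p_0,\mu]$ such that the network is free and $\rho=0$ for $p<p_c$, while $\rho=1-p_0/p$ for $p>p_c$.*

*(i) If $\Pi\le2-\mu$, then $p_c=p_0$ and $\rho$ is continuous.*

*(ii) If $\Pi>2-\mu$, then $\rho$ jumps at $p_c$, and*

$$0<p_c-p_0\le\frac{\mu}{(1-\mu)^2}\Big(1-\frac{2-\mu}{\Pi}\Big).\tag{3}$$

*(iii) For $p>p_0$ there are initial states, with every queue finite, from which all queues grow at speed $p-p_0$ with probability arbitrarily close to one. For $p\le p_0$ no finite queue grows linearly, whatever the initial state. Thus there is a hysteresis interval, in which free and congested evolutions coexist, if and only if $\Pi>2-\mu$.*

By (3), the jump vanishes as $\Pi\downarrow2-\mu$, so $\Pi=2-\mu$ is the tricritical condition. For the protocol of [5], where $\eta(n)=0$ below $n^*$, the transition is discontinuous exactly when $\bar\eta$ exceeds

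$$\bar\eta_c=\frac{(2-\mu)^{1/n^*}-1}{(2-\mu)^{1/n^*}-\mu}.\tag{4}$$

For $n^*=1$ this equals $1/2$, whatever the value of $\mu$. For $\mu=0.2$ and $n^*=10$ it is about $0.070$. The transition at $\bar\eta=0.1$, which appears continuous in the simulations of [6] on random regular graphs, therefore has a small jump in the infinite system.

We begin the proof with the order structure of the model. Measure time in units of $1/(1-\bar\eta)$, so that the creation rate is $\mu+\varepsilon$, where $\varepsilon=(p-p_0)/(1-\bar\eta)$. Give each node a Poisson creation clock, and each directed edge $(i,j)$ a Poisson clock of rate $a(0)/d$. A ring of an edge carries an absorption coin and a uniform mark $\theta\in[0,a(0)]$. It moves a packet if $n_i>0$ and $\theta\le a(n_j)$. Rates are bounded and interactions are local, so the usual graphical construction applies. We allow *saturated* nodes, with $n_i=\infty$ at all times.

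Two evolutions $n\le m$ driven by the same clocks remain ordered. Indeed, if a ring of $(i,j)$ moves a packet only in $n$, then $n_j<m_j$. If it moves one only in $m$, then $n_i=0<m_i$. Extra creations in $m$ also preserve the order. In particular, the process started empty is stochastically increasing in time and in $p$.

Let $P$ denote averaging over neighbors and $\mathcal L$ the generator. Put $u(n)=1\{n>0\}$ and

$$h(n)=a(n)-1+\lambda1\{n=0\}.$$

The function $h$ is nonincreasing, and is positive exactly when $n<n^*$. It measures the spare capacity that a node offers its neighbors. Write $u_i=u(n_i)$, and similarly $a_i$ and $h_i$. Queue $i$ increases at rate $\mu+\varepsilon+\lambda a_i(Pu)_i$ and decreases at rate $u_i(Pa)_i$. Hence, for a constant $C_0$,

$$\mathcal Ln_i\le\varepsilon+C_0h_i-(Ph)_i,\qquad\text{with equality if }n_i\ge n^*.\tag{5}$$

Suppose that $n\le m$ and $m_i=\infty$, and let $Y$ count the net flow of packets into $i$ in the evolution $m$, creations included. While $n_i\ge n^*$, every entry into $i$ in $n$ is also an entry in $m$, and every departure in $m$ is also a departure in $n$. Considering the last time at which $n_i<n^*$, we get for $s\le t$

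$$n_i(t)\le\max\Big\{n_i(s)+Y(t)-Y(s),\ n^*+\sup_{s\le r\le t}\big[Y(t)-Y(r)\big]\Big\}.\tag{6}$$

If $m$ is saturated everywhere, the flow $Y_i$ into $i$ is a random walk with rate $1+\varepsilon$ upwards and $1$ downwards. For a time window of length $T\ge1$, let $O_i$ be $n^*$ plus the largest rise of this walk within the window. Then (6) and Doob's inequality give

$$n_i(t)\le n_i(s)+O_i\quad(s\le t\text{ in the window}),\qquad \|O_i\|_4\le C(\sqrt T+\varepsilon T),\tag{7}$$

the moment bound being valid for $0\le\varepsilon\le1$.

Now extend the clocks to negative times. Following Loynes [14], let $\xi(t)$ be the increasing limit of the evolutions started empty at time $s\to-\infty$. Only finitely many rings affect $o$ in a bounded interval, so the event $\{\xi_o(t)=\infty\}$ does not depend on $t$. By ergodicity it has probability zero or one.

In the first case the network is free, and $\rho=0$ because $n_o(t)/t$ is bounded in $L^2$ for $t\ge1$. In the second case every queue tends to infinity in probability, by transitivity. Then (5) gives $\mathbb E\,\mathcal Ln_o\to\varepsilon$, which forces $\varepsilon\ge0$ and $\rho=\varepsilon/(\mu+\varepsilon)=1-p_0/p$. Monotonicity now defines $p_c\ge p_0$. In the original time units, mass transport gives $\mathbb E\,n_o(t)\ge(p-\mu)t$, so $p_c\le\mu$.

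For the statements about initial states in (iii), let $\varepsilon>0$ and take $n_i(0)=n^*+M(1+\operatorname{dist}(o,i))$. The walk $Y_i$ ever reaches $-k$ with probability $(1+\varepsilon)^{-k}$. By a union bound, with probability tending to one as $M\to\infty$, all the quantities $n_i(0)+Y_i(t)$ stay above $n^*$ forever. They then coincide with the queues, which grow at speed $\varepsilon$. For $\varepsilon\le0$, the first part of (7) gives $n_i(t)=o(t)$.

The case of weak control is settled by one explicit function. Let $F(0)=0$ and

$$f(n)=F(n+1)-F(n)=\frac1\lambda\Big(1-\frac{1-\lambda^2}{b(0)\cdots b(n)}\Big).$$

Then $f$ is nondecreasing, $f\ge\lambda$, and $f(n)$ equals a constant $R$ for $n\ge n^*-1$. Direct substitution gives

$$b(n)f(n)-u(n)f(n-1)=h(n),\qquad R-1=\frac\mu\lambda\Big(1-\frac{2-\mu}\Pi\Big),\tag{8}$$

where terms containing $u(0)$ are zero. We have $\mathcal LF(n_i)=\varepsilon f(n_i)+d^{-1}\sum_{j\sim i}\mathcal D(n_i,n_j)$, with

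$$\mathcal D(n,m)=\big[\mu+\lambda a(n)u(m)\big]f(n)-u(n)a(m)f(n-1).$$

For $n,m\ge1$, equation (8) and the identity $h(0)=a(0)-\mu$ give

$$\mathcal D(n,m)=h(n)-h(m)f(n-1),\qquad \mathcal D(0,m)=h(0),\qquad \mathcal D(m,0)\ge-h(0)f(m-1).$$

Also $\mathcal D(0,0)>0$. In all cases, therefore, $\mathcal D(n,m)+\mathcal D(m,n)\ge-2(R-1)_+h(0)$. Mass transport lets us symmetrize $\mathcal D$ under the expectation, so for $\varepsilon\ge0$

$$\frac{d}{dt}\mathbb EF(n_o)\ge\lambda\varepsilon-(R-1)_+h(0).$$

Since $F(n)\le Rn$, we have $\rho>0$ whenever the right side is positive. This proves (i). Because $(1-\bar\eta)h(0)\le1$, it also proves the upper bound in (3).

The case of strong control is harder. From now on $R>1$, and we must show that the network is free for some $\varepsilon>0$. From (5) and (8), for $\varepsilon\ge0$,

$$\mathcal LF(n_i)\le R\varepsilon+h_i-R\,1\{n_i\ge n^*\}(Ph)_i.\tag{9}$$

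Without the indicator, this would say that spare capacity is amplified by the factor $R$. The amplification may fail when two adjacent queues are both short. We overcome this by giving such configurations a smaller weight. The construction is in the spirit of the test functions used near the corners of reflected Brownian motion [15,16].

For constants $\beta,\delta\in(0,1)$, $K\ge1$, and a cutoff $L\in[1,\infty]$, put

$$w(s)=(1/s+1/L)^{-\beta},\qquad y_i=K+F(n_i),\qquad S_{ij}=y_i+y_j,$$

$$\Psi_j=\frac1d\sum_{i\sim j}w(S_{ij})\Big(y_i+\delta\frac{y_iy_j}{S_{ij}}\Big),\qquad J_j=\frac1d\sum_{i\sim j}\frac{w(S_{ij})}{S_{ij}},$$

$$g_j=(1+2\delta)\,1\{n_j\ge n^*\}\,w(y_j)\,(Ph)_j .$$

**Lemma 1.** *One can choose $\beta,\delta,K$ and constants $\kappa>1$ and $c,C>0$, all independent of $L$, so that $\Psi_j$ is increasing in the queues and*

$$\mathcal L\Psi_j\le g_j-\kappa(Pg)_j-cJ_j+C\big(h_j+(Ph)_j\big)+C\varepsilon L^\beta .\tag{10}$$

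*This holds for $0\le\varepsilon\le1$, whenever the queues at $j$ and its neighbors are finite. The last term is absent when $\varepsilon=0$.*

*Proof.* Choose $\delta$ so that $\kappa=(R-2\delta d)/(1+2\delta)>1$, and take $\beta\le\delta$. The function $w$ is increasing and $w(s)/s$ is decreasing, so $w$ is subadditive. Moreover,

$$w(s)\le\min(s,L)^\beta,\qquad sw'\le\beta w,\qquad |s^kw^{(k)}|\le C\beta w\quad(k=2,3).$$

Let $\Phi(x,y)=w(S)(x+\delta xy/S)$, with $S=x+y$. Differentiating,

$$w(S)\le\partial_x\Phi\le(1+2\delta)w(S),\qquad0\le\partial_y\Phi\le2\delta w(S).\tag{11}$$

In particular $\Psi_j$ is increasing.

The pair $(y_i,y_j)$ jumps at a bounded rate, by vectors $(v_1,v_2)$ whose entries are at most $R$ in absolute value. For $K\ge2R$, the terms beyond first order in the Taylor expansion of $\Phi$ along such a jump are

$$-\delta\,w(S)\frac{(yv_1-xv_2)^2}{S^3}+O\Big(\Big(\beta+\frac1K\Big)\frac{w(S)}S\Big).$$

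The main term is never positive. Creations at $i$ and at $j$ each have rate at least $\mu$ and size at least $\lambda$, so their main terms contribute at most $-\delta\mu\lambda^2w(S)/(2S)$ to $\mathcal L\Phi$. Taking $\beta$ small and $K$ large gives

$$\mathcal L\Phi(y_i,y_j)\le\partial_x\Phi\,\mathcal Ly_i+\partial_y\Phi\,\mathcal Ly_j-c\,w(S_{ij})/S_{ij}.$$

By (9) and (11), the first two terms on the right are at most

$$(1+2\delta)w(S_{ij})h_i+2\delta\,w(S_{ij})h_j-\frac{R\,g_i}{1+2\delta}+C\varepsilon L^\beta.$$

Since $y_k$ is bounded when $n_k<n^*$, subadditivity gives

$$w(S_{ij})h_i\le\big[1\{n_j\ge n^*\}w(y_j)+C\big]h_i.$$

The average of the first term over $i\sim j$ is thus at most $g_j+C(Ph)_j$. Exchanging $i$ and $j$ and using $h_j\le d(Ph)_i$, the second term is at most $2\delta d\,g_i/(1+2\delta)+Ch_j$. Averaging over $i$ proves (10). ∎

How we use (10) depends on the norm of $P$ on $\ell^2(G)$. We first treat nonamenable graphs, for which $\|P\|<1$. They include the regular trees of degree at least three.

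**Proposition 2.** *If $R>1$ and $\|P\|<1$, the network is free for some $\varepsilon>0$.*

*Proof.* Suppose not. Take $L$ large and $\varepsilon=L^{-2}$. The queues started empty diverge, so by continuity there is a time $t_0$ with $\mathbb P(n_o(t_0)>L)=1/4$. Consider the window $[t_0,t_0+T]$ with $T=\tau L^2$. By (7), we can fix $\tau>0$ so that $\mathbb P(O_i>L/2)\le1/8$ for all large $L$. Integrals and increments $\Delta$ below refer to this window. Let $H_i=\int h_i\,dt$.

We first show that $H_o/L$ is tight as $L\to\infty$. Monotonicity in time gives $\mathbb E\Delta n_i\ge0$. Since $\Delta n_i\le O_i$, it follows that $\mathbb E|\Delta n_i|\le CL$. Integrating (5), we obtain for $j\sim i$

$$H_j\le dC_0H_i+Z_i,\qquad \mathbb E|Z_i|\le CL,\tag{12}$$

where $Z_i/d$ is the sum of $\varepsilon T-\Delta n_i$ and a martingale increment of variance $O(T)$.

With probability at least $1/8$, we have both $n_o(t_0+T)>L$ and $O_o\le L/2$. Then $n_o>L/2\ge n^*$ throughout the window, so $H_o=0$.

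We now use the following published fact [17]: if $(X_i)$ is a square-integrable equivariant function of i.i.d. vertex labels, then

$$\operatorname{Var}(P^kX)_o\le\|P\|^{2k}\operatorname{Var}X_o.$$

Our clocks can be built equivariantly from such labels, each node distributing $d$ clocks among its outgoing edges in the order of auxiliary labels of its neighbors. Apply the bound to $1\{H_i=0\}$. By Chebyshev's inequality, with probability at least $1-8\|P\|^{2k}$ some node within distance $k$ of $o$ has $H_i=0$. On this event, (12) bounds $H_o$ by a constant depending on $k$ times the sum of $|Z_i|$ over the ball of radius $k$. As $k$ is arbitrary, $H_o/L$ is tight.

Use Lemma 1 with cutoff $L$. Since $g_j\le CL^\beta(Ph)_j$, the variables $X_j=L^{-1-\beta}\int g_j\,dt$ are tight. Let $\mathcal M=\Delta\Psi_o-\int\mathcal L\Psi_o\,dt$ be the martingale increment of $\Psi_o$, and set

$$\zeta=L^{-1-\beta}(\Delta\Psi_o-\mathcal M)+c\min\Big\{1,\ L^{-1-\beta}\!\int J_o\,dt\Big\}.$$

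Integrate (10) and divide by $L^{1+\beta}$. Its last two terms tend to zero in probability, so

$$X_o\ge\kappa(PX)_o+\zeta-o_{\mathbb P}(1).\tag{13}$$

We have $\mathbb E\mathcal M=0$, and $\mathbb E\Delta\Psi_o\ge0$ because $\Psi_o$ is increasing. With probability at least $1-2(1/4+1/8)=1/4$, the queues at $o$ and at a given neighbor stay below $2L$ throughout the window. On this event $J_o$ is at least a constant times $L^{\beta-1}$. Hence $\mathbb E\zeta\ge c'>0$ uniformly in large $L$.

By (11), $\Delta\Psi_o\le CL^\beta\big(O_o+(PO)_o\big)$ and $\mathbb E\mathcal M^2\le CL^{2\beta}T$. Thus the positive part $\zeta_+$ is bounded in $L^2$, and consequently the negative part $\zeta_-$ is bounded in mean.

Pass to a subsequential limit in law, keeping the same notation. The $X_j$ are finite, nonnegative and identically distributed, and (13) holds without error. By uniform integrability of $\zeta_+$ and Fatou's lemma for $\zeta_-$, the limit $\zeta$ is integrable with $\mathbb E\zeta\ge c'$. For every $m>0$, concavity gives

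$$\min(X_o,m)+\zeta_-\ge\big(P\min(\kappa X,m)\big)_o.$$

Taking expectations yields $(\kappa-1)\,\mathbb E[X_o;\ \kappa X_o\le m]\le\mathbb E\zeta_-$. So $X_o$ is integrable, and (13) gives $\mathbb EX_o\ge\kappa\,\mathbb EX_o+c'$, a contradiction. ∎

It remains to treat amenable graphs, for which $\|P\|=1$. Here the argument has three steps. At $\varepsilon=0$, we find a finite block that stays free in a saturated environment. We then show that such a block drains its neighbors. Finally, we show that a line of blocks survives a small positive $\varepsilon$.

For a finite set $U$, the *$U$-chain* is the evolution with every node outside $U$ saturated. It is an irreducible Markov chain on $\mathbb N^U$. We call $U$ *stable* if this chain is positive recurrent at $\varepsilon=0$.

**Lemma 3.** *If $R>1$ and $\|P\|=1$, there is a finite connected stable set $Q$ containing $o$.*

*Proof.* The restriction of $P$ to some finite set has top eigenvalue at least $1/\kappa$. A corresponding nonnegative eigenvector $v$, extended by zero, satisfies $\kappa Pv\ge v$ everywhere. Adding copies of $v$ with disjoint supports preserves this inequality and makes $\sum v/\max v$ as large as we wish.

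Let $Q$ be a finite connected set containing $o$, the support of $v$, and all neighbors of that support. In this proof only constants with subscript $Q$ may depend on $v$ and $Q$. Put $\Sigma=\sum_{i\in Q}h_i$ and $\|n\|=\max_{i\in Q}n_i$.

Use Lemma 1 with $L=\infty$ and $\varepsilon=0$, and define

$$W_0=\sum_jv_j\Psi_j,\qquad m_s=\frac1d\sum_jv_j\sum_{i\sim j}S_{ij}^{\,s}.$$

Write $\Gamma(W)=\mathcal L(W^2)-2W\mathcal LW$ for the sum of the squared jumps of $W$, weighted by their rates. Then

$$\mathcal LW_0\le-c\,m_{\beta-1}+C_Q\Sigma,\qquad W_0\ge c\,m_{1+\beta},\qquad\Gamma(W_0)\le C(\max v)\,m_{2\beta}.\tag{14}$$

The first inequality follows from (10), because $\sum_jv_j(g-\kappa Pg)_j=\sum_jg_j(v-\kappa Pv)_j\le0$. The second follows from

$$W_0\ge\sum_jv_j(Py^{1+\beta})_j\ge\kappa^{-1}\sum_jv_jy_j^{1+\beta}.$$

For the third, each jump changes a bounded number of the terms $v_j\Phi(y_i,y_j)$. Each such term changes at a bounded rate, and by at most $Cv_jS_{ij}^\beta$.

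We next remove the error $C_Q\Sigma$. Let $\gamma=1/(d(C_0+4))$ and, for $j\in Q$, put

$$V_j=\sum_{i\in Q}\gamma^{\operatorname{dist}_Q(i,j)}n_i,$$

where distances are measured inside $Q$. Every $i\ne j$ has a neighbor in $Q$ closer to $j$, so (5) gives $\mathcal LV_j\le(C_0+1)h_j-\gamma^{|Q|}\Sigma$.

Let $V=(\sum_jV_j^q)^{1/q}$ with $q\ge2$, so that $V\ge\|n\|$. If $\|n\|\ge6n^*$ and $h_j>0$, then $V_j\le n^*+\|n\|/3\le V/2$. The derivatives $\partial V/\partial V_j=(V_j/V)^{q-1}$ sum to at least one, and the second derivatives are $O(1/V)$. For large $\|n\|$ we therefore have

$$\mathcal LV\le\big[(C_0+1)2^{1-q}-\gamma^{|Q|}\big]\Sigma+C_Q/\|n\|.$$

Fix $q$ so that the bracket is negative. Let $W=W_0+A_QV$, with $A_Q$ large enough to cancel $C_Q\Sigma$ in (14). Since $m_{\beta-1}\ge c_Q\|n\|^{\beta-1}$ and $\beta>0$, we get $\mathcal LW\le-\frac c2m_{\beta-1}$ for large $\|n\|$. Hence

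$$\mathcal L(W^2)\le-c'm_{1+\beta}m_{\beta-1}-c_Q\|n\|^\beta+C(\max v)m_{2\beta}+C_Q .$$

Log-convexity of $s\mapsto m_s$ gives $m_{1+\beta}m_{\beta-1}\ge m_0m_{2\beta}$, and $m_0=\sum v$. If $\sum v/\max v$ was chosen larger than $C/c'$, then $\mathcal L(W^2)\le-1$ outside a finite set. Foster's criterion proves positive recurrence. ∎

Keep $\varepsilon=0$ for the next two lemmas. For a stable set $U$, let $\xi^U$ be the limit of the $U$-chains started empty in the remote past. It is a finite, stationary and ergodic $U$-chain. It dominates any other $U$-chain from the moment the latter is empty.

If $i\notin U$ is adjacent to $U$, the net flow $Y_i^U$ into $i$ in the evolution $\xi^U$ has mean rate $-\mathbb E(Ph)_i<0$. By the ergodic theorem,

$$\Lambda_i^U(t)=n^*+\sup_{r\le t}\big[Y_i^U(t)-Y_i^U(r)\big]$$

is finite and stationary.

**Lemma 4.** *Every finite connected $U\supset Q$ is stable. Fix $\ell$, and start the $U$-chain with $\ell$ packets at each node of $Q$ and $M$ at each node of $U\setminus Q$. If $\sigma_U(M)$ is the first time it is empty, then $\sigma_U(M)/M$ is tight as $M\to\infty$.*

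*Proof.* Both claims hold for $U=Q$. Assume them for $U$ and add an adjacent node $i$. Started empty, the enlarged chain lies below $\xi^U$, and (6) gives $n_i(t)\le\Lambda_i^U(t)$. It is tight, hence positive recurrent.

Now use the stated initial condition. If $A$ is large, then with probability close to one $\sigma_U(M)\le AM$, and the enlarged chain lies below $\xi^U$ from time $AM$ on. By (7), $n_i(AM)\le2M$ with probability tending to one. For a suitable $A'>A$, the increment of $Y_i^U$ over $[AM,A'M]$ is below $-2M$ with probability tending to one.

On these events, (6) bounds the state at time $A'M$ by $(\xi^U,\Lambda_i^U)(A'M)$. This is a finite vector whose law does not depend on $M$. By recurrence, the further time needed to empty is tight. ∎

Write $|n|_U=\sum_{i\in U}n_i$.

**Lemma 5.** *Let $Q',Q''$ be images of $Q$ under automorphisms, possibly equal, with connected union $U$. Let $M=\lfloor T^{2/3}\rfloor$. Let $\mathcal E(Q',Q'')$ be the event that, simultaneously for all finite initial states with $|n(0)|_{Q'}\le\ell$, the $U$-chain satisfies*

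$$|n(T)|_{Q''}\le\max\{\ell,\ |n(0)|_{Q''}-M\}.$$

*Then $\lim_{\ell\to\infty}\liminf_{T\to\infty}\mathbb P(\mathcal E(Q',Q''))=1$.*

*Proof.* List $U\setminus Q'$ as $i_1,i_2,\dots$, so that each $U_k=Q'\cup\{i_1,\dots,i_k\}$ is connected. Apply Lemma 4 with $Q'$ in place of $Q$. Together with the ergodic theorem and (7), it shows that with probability tending to one the following hold for every $k$:

$$\sigma_{U_k}(3M)\le T/2,\qquad Y_{i_k}^{U_{k-1}}(T)-Y_{i_k}^{U_{k-1}}(T/2)\le-3M,$$

$$\Lambda_{i_k}^{U_{k-1}}(T)\le M,\qquad\sum_{i\in Q''}O_i\le M.$$

Also require $|\xi^U(T)|_{Q''}\le\ell$. The probability of this does not depend on $T$ and tends to one with $\ell$.

On these events, consider any allowed initial state. If every $n_{i_k}(0)\le3M$, then $n(T)\le\xi^U(T)$ and we are done. Otherwise take the first $k$ with $n_{i_k}(0)>3M$. The chain lies below $\xi^{U_{k-1}}$ after time $T/2$, so (6) and (7) give

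$$n_{i_k}(T)\le\max\{n_{i_k}(0)+M-3M,\ M\}=n_{i_k}(0)-2M.$$

The other queues of $Q''$ gain at most $M$ in total. ∎

We now arrange blocks along a line. By transitivity and compactness, $G$ contains a two-sided infinite geodesic $(o_j)_{j\in\mathbb Z}$ with $o_0=o$. Let $Q_j$ be an image of $Q$ under an automorphism taking $o$ to $o_j$. Choose $D$ so that, for every $j$, the ball $B_j$ of radius $D$ about $o_j$ contains $Q_{j-1}\cup Q_j\cup Q_{j+1}$ and its neighbors. The balls $B_j$ and $B_k$ are disjoint when $|j-k|>2D$.

Divide time into slots of length $T$, indexed by $t=0,1,\dots$, and take $\varepsilon=T^{-2}$. Using the clocks of slot $t$, define

$$\omega_j(t)=1\{\mathcal E(Q_k,Q_j)\text{ fails for some }|k-j|\le1\}+\Big\lfloor M^{-1}\sum_{i\in Q_j}O_i\Big\rfloor .$$

We call $(j,t)$ a *fault* if $\omega_j(t)>0$. Attach each edge clock to the tail of its edge. Then $\omega_j(t)$ depends only on the clocks of $B_j$ during slot $t$.

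Compared with $\varepsilon=0$, an extra creation occurs in $B_j$ during a slot with probability $O(1/T)$. There are finitely many types of pairs $(Q_k,Q_j)$ with $|k-j|\le1$, up to automorphism. So Lemma 5 and (7) show that $\sup_j\mathbb E\omega_j^4$ can be made arbitrarily small by choosing $\ell$ and then $T$ large, with $D$ unchanged.

Let $\bar\omega_j=\max_{|k-j|\le D}\omega_k$. Define a process on $\mathbb N^{\mathbb Z}$ by $z(0)=0$ and

$$z_j(t+1)=\begin{cases}(z_j(t)-1)_+&\text{if }\bar\omega_j(t)=0\text{ and }\min_{|k-j|\le1}z_k(t)=0,\\ z_j(t)+1+\bar\omega_j(t)&\text{otherwise.}\end{cases}\tag{15}$$

This update is increasing in $z$ and in $\omega$. In particular, $z(t)$ is stochastically increasing in $t$. During each slot, the network lies below every $U$-chain that agrees with it on $U$ at the start of the slot. By the definition of $\mathcal E$, (7) and induction, the network started empty satisfies

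$$|n(tT)|_{Q_j}\le\ell+Mz_j(t).\tag{16}$$

Without faults, (15) erases every finite disturbance. This resembles Toom's eroders [18], but the heights here are unbounded and erasing an interval takes a time exponential in its length. We instead use the fact that an interval of positive sites heals only from its ends, so that distinct intervals arise from disjoint sets of faults.

**Lemma 6.** *If $\sup_j\mathbb E\omega_j^4$ is small enough, depending only on $D$, then $\sup_t\mathbb Ez_0(t)\le1$.*

*Proof.* We first establish a product bound. Let $Z=\{j_1<\dots<j_k\}$ cut a finite interval into possibly empty intervals $I_0,\dots,I_k$. Let $A_\alpha$ be an increasing event depending on $z(t)$ in $I_\alpha$. We claim that

$$\mathbb P\Big(z(t)=0\text{ on }Z,\ \bigcap_\alpha A_\alpha\Big)\le\prod_\alpha\mathbb P(A_\alpha).\tag{17}$$

If $z_j(s)=0$ with $s\ge1$, then $\bar\omega_j(s-1)=0$, and one of $j-1,j,j+1$ is zero at time $s-1$. Always stepping to the leftmost such zero, trace paths $j_\alpha(s)$ back from $Z$ to time zero. They may merge but do not cross.

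A fault $(j,s-1)$ is at distance more than $D$ from every $j_\alpha(s)$. Assign it to strip $\alpha$ if $j_\alpha(s)<j<j_{\alpha+1}(s)$, where $j_0=-\infty$ and $j_{k+1}=+\infty$. Let $z^\alpha\le z$ be the process driven only by the faults of strip $\alpha$.

We show by induction that $z^\alpha(s)=z(s)$ on $[j_\alpha(s),j_{\alpha+1}(s)]$. Both vanish on the paths. A site $j$ strictly between the paths at time $s$ has the same $\bar\omega_j(s-1)$ in both processes, and lies weakly between the paths at time $s-1$. If it lies strictly between them, its three inputs agree. If it lies on a path, its own value and the minimum in (15) are zero in both processes. In either case the updates agree.

By monotonicity, the clocks that determine the faults of strip $\alpha$ therefore force $A_\alpha$, whatever the other clocks do. Faults in the same slot and different strips are more than $2D$ apart, so these sets of clocks are disjoint. Only finitely many pairs of a node and a slot affect the events. The van den Berg–Kesten–Reimer inequality, in the form proved in [19], states that on a finite product of standard probability spaces the probability that several events are forced by disjoint sets of coordinates is at most the product of their probabilities. This gives (17).

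For $I=[l,r]$, let $\chi_I=1\{z>0\text{ on }I\}$ and define

$$\pi_I=\mathbb E[(z_l+z_r)\chi_I],\qquad\pi_m=\sup_{|I|=m}\pi_I,\qquad\pi_0=1.$$

These quantities refer to time $t$, and primes will denote time $t+1$. Put $\bar\delta=\sup_j\mathbb E\bar\omega_j^4$, which is at most $(2D+1)\sup_j\mathbb E\omega_j^4$. Assume $\bar\delta\le1/108$. We estimate $\mathbb E[z_l'z_r'\chi_I']$ for $|I|=m$ by distinguishing two cases. Recall that $\omega(t)$ is independent of $z(t)$.

*The case $\chi_I=1$.* Here $z_l'\le z_l-1+e_l$ and $z_r'\le z_r-1+e_r$, where

$$e_l=2\cdot1\{z_{l-1}>0\}+3\bar\omega_l,\qquad e_r=2\cdot1\{z_{r+1}>0\}+3\bar\omega_r.$$

When $l=r$, these are two separate bounds on the same variable. Since $z_l,z_r\ge1$ and $e_l,e_r$ are integers,

$$z_l'z_r'\le z_lz_r-\tfrac12(z_l+z_r)+\tfrac32\big(z_re_l^2+z_le_r^2\big).$$

Using $e_l^2\le8\cdot1\{z_{l-1}>0\}+18\bar\omega_l^2$, and the same bound on the right, we obtain

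$$\mathbb E[z_l'z_r'\chi_I';\ \chi_I=1]\le\mathbb E[z_lz_r\chi_I]-\tfrac14\pi_I+24\pi_{m+1}.\tag{18}$$

*The case $\chi_I=0$.* Let $Z\ne\emptyset$ be the set of zeros in $I$. To have $\chi_I'=1$, we need $\bar\omega>0$ throughout $Z$. Also $z_j'\le\max(z_j,1)(2+\bar\omega_j)$ for every $j$. The variables $\bar\omega_j$ at sites more than $4D$ apart are mutually independent, so Hölder's inequality gives

$$\mathbb E\big[(2+\bar\omega_l)(2+\bar\omega_r);\ \bar\omega>0\text{ on }Z\big]\le\vartheta^{|Z|},\qquad\vartheta=9\,\bar\delta^{1/(8D+2)}.$$

Summing (17) over level sets bounds $\mathbb E[\max(z_l,1)\max(z_r,1);\text{ the zero set is }Z]$ by $\prod_\alpha\pi_{|I_\alpha|}$. Summing over $Z$,

$$\mathbb E[z_l'z_r'\chi_I';\ \chi_I=0]\le s_m:=\sum_{k\ge1}\vartheta^k\sum_{m_0+\dots+m_k=m-k}\pi_{m_0}\cdots\pi_{m_k}.\tag{19}$$

The expectation of the increasing function $z_lz_r\chi_I$ cannot decrease in time. So (18) and (19) give

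$$\pi_m\le96\pi_{m+1}+4s_m.\tag{20}$$

The same division into cases gives a cruder bound for one time step:

$$\pi_m'\le3\pi_m+2s_m.\tag{21}$$

Indeed, in the first case $z_l+z_r\ge2$ increases by at most $4$ in conditional mean. In the second, $(z_l'+z_r')\chi_I'\le2z_l'z_r'\chi_I'$.

Set

$$\varphi(t)=\sum_{m\ge1}200^m\pi_m(t),\qquad\mathcal C(x)=\sum_{k\ge1}(200\vartheta)^k(1+x)^{k+1}.$$

By (21), $\varphi(t+1)\le3\varphi(t)+2\mathcal C(\varphi(t))$. By (20), $\varphi(t)\le8\mathcal C(\varphi(t))$ whenever $\varphi(t)$ is finite.

Take $\bar\delta$ so small that $\mathcal C(4)\le1/8$. If $\varphi(t)\le1$, the first inequality gives $\varphi(t+1)\le4$, and the second improves this to $\varphi(t+1)\le1$. Since $\varphi(0)=0$, we have $\mathbb Ez_0(t)\le\varphi(t)\le1$ for all $t$. ∎

By (16) and Lemma 6, $\mathbb En_o(tT)\le\ell+M$ for all $t$. The network is therefore free at $\varepsilon=T^{-2}>0$. Together with Proposition 2, this shows that $p_c>p_0$ whenever $R>1$, that is, whenever $\Pi>2-\mu$. This proves (ii) and the last sentence of (iii), and completes the proof of the Theorem.

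In conclusion, on the homogeneous networks considered here the order of the congestion transition is fixed by the refusal rule and the absorption probability alone. Degree, dimension and loops do not move the tricritical point. Up to that point, the critical load is exactly $\mu(1-\bar\eta)$, the capacity of a network in which every node always refuses with maximal probability. Beyond it, short queues sustain one another at loads that a saturated network cannot carry, and they are lost in a single jump. The proof does not give the value of $p_c$ in the discontinuous regime. Nor does it cover heterogeneous degrees, where only part of the network may be congested.
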